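# Near-optimal Corruption Tolerance for Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm, BCG (Balanced Contrastive Gradients), that learns a generalized linear model after a fully adaptive adversary has replaced an $\alpha$ fraction of the data. It returns a model from the same family whose expected total variation distance to the true model is $\tilde O(\alpha)$. This error is independent of the dimension $d$, the norm of the true parameter and the curvature of the likelihood. BCG uses $\tilde O(d/\alpha^2)$ samples. It covers every canonical exponential family with bounded labels of fixed dimension, including logistic and multinomial regression, as well as Poisson, probit, least squares and gamma regression. The covariates may be discrete, since only concentration of quadratic forms is assumed. The error and the sample size are optimal up to logarithmic factors, and a statistical query lower bound shows that some logarithmic loss in the error is necessary.

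## 1 Introduction

A generalized linear model (GLM) consists of label distributions $P_\eta$, $\eta\in\mathbb R^m$, and a parameter $W^*\in\mathbb R^{m\times d}$. The label of a covariate $x\in\mathbb R^d$ is drawn from $P_{W^*x}$. The model is *canonical* if
$$P_\eta(dy)=\exp(\langle\eta,y\rangle-\psi(\eta))\,\mu(dy)$$
for a base measure $\mu$ on $\mathbb R^m$. Scalar GLMs have $m=1$, and multinomial regression with $k$ classes has $m=k$.

**Problem Description.** We draw $n$ independent examples from a GLM with $\|W^*\|_F\le R$, where $R\ge1$. An adversary then replaces up to $\alpha n$ of them. The learner can sample from $P_\eta$, and seeks a parameter $W$ with small
$$\operatorname{err}(W)=\mathbb E_x\,\mathrm{TV}(P_{Wx},P_{W^*x}).$$
Already for logistic regression, no estimator has error $o(\alpha)$, and error $O(\alpha)$ requires $\Omega(d/\alpha^2)$ samples.

**Adversary Models.** Our adversary is *fully adaptive*: it sees $W^*$ and all the data before choosing what to replace and how. It may change labels only, or both labels and covariates.

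**Covariate Model.** We say that $x$ is *$\kappa$-concentrated* (at level $\alpha$, with $\kappa\ge1$) if $\Sigma=\mathbb E xx^\top$ satisfies $I\preceq\Sigma\preceq2I$ and, for some $p\ge2$ and all matrices $Q$,
$$\alpha^{-1/p}\,\|x^\top Qx-\operatorname{tr}Q\Sigma\|_{L_p}\le\sqrt\kappa\,\|Q\|_F+\kappa\,\|Q\|_{\rm op}.\tag{1}$$
The standard Gaussian and the uniform distribution on $\{\pm1\}^d$ have $\kappa=O(\log\frac1\alpha)$. Section 4 lists more examples.

**Contributions.**

1. We give one proper, polynomial-time learner for all the GLMs above. Its error is $O(m^3\alpha\log^{3/2}\frac1\alpha)$ for covariates with independent sub-Gaussian coordinates, and $O(m^3\alpha\log^2\frac1\alpha)$ for log-concave covariates.
2. The error does not depend on $d$ or $R$, and the cost depends on $R$ only through $\log R$. Labels may therefore be almost uninformative, almost deterministic, or each of these on different parts of the covariate space.
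3. We show that efficient statistical query (SQ) algorithms need error $\Omega(\alpha\sqrt{\log(1/\alpha)})$. This holds even for logistic regression with Gaussian covariates and label corruption only.

## 2 Related Works

Mukhoty, Dey and Kar [1] sought a single corruption-tolerant method for GLMs and proposed SVAM, which reweights points by a tempered likelihood. Against a fully adaptive adversary they analyze noiseless least squares. Against a weaker adversary they also treat noisy least squares, and noiseless gamma regression with $\alpha\le0.002/\sqrt d$. Their logistic regression algorithm has no guarantee.

Robust gradient methods [2, 3] and trimmed maximum likelihood [4] apply to several GLMs. Outside least squares, their guarantees depend on a norm bound or a curvature bound. Estimators that need no such bound are known [5], but they are not known to be efficiently computable. Least squares itself has sharper bounds than ours [6, 7].

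Agnostic learning treats the opposite regime of nearly deterministic labels. For halfspaces on the hypercube, Chandrasekaran et al. [8] obtained error $\mathrm{opt}^{\Omega(1)}$ and asked about other activations. Diakonikolas et al. [9] improved this to $\tilde O(\mathrm{opt})$, which is the result closest to ours. Error linear or nearly linear in $\mathrm{opt}$ is also known for halfspaces and multiclass classifiers under log-concave distributions [10, 11], and for monotone single-index models under the Gaussian [12].

In those results $\mathrm{opt}$ includes the randomness of the labels. It is typically a constant for a logistic model, and a bound of $O(\mathrm{opt})$ then does not locate the model. To our knowledge, no efficient learner with total variation error $\tilde O(\alpha)$ uniformly in $\|W^*\|$ was known for logistic regression on the hypercube or under general log-concave distributions. We also know of none for multinomial regression under the Gaussian.

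We build on several known ideas:

- Conditioning on an unordered pair of labels comes from pairwise likelihood [13]. For logistic regression, pairing with the current model amounts to local case-control sampling [14].
- Our weights are a low-rank version of Maronna's scatter estimator [15]. The related Forster transform has been used to learn noisy halfspaces [16].
- Our pruning step is standard in robust mean estimation [17].
- Our output rule is an accuracy certificate for the ellipsoid method [18].
- The lower bound adapts the Legendre construction of [19].

## 3 The BCG Algorithm

Like SVAM, BCG follows a weighted gradient of the log-likelihood. Its weights come from the geometry of the per-example gradients.

**Key Idea.** A few corrupted points can mislead the gradient in a direction only if a few points can dominate that direction. We therefore shrink the gradients until no small set dominates any direction. Doing this in all directions would cost a factor $d$. Under (1), however, every large subset of the data has small second moment in only $O(m^2\kappa)$ directions, and only those directions need treatment. Shrinking leaves half of the points untouched. We repeat it on the other half and add the resulting gradients.

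Throughout, $\alpha\le1/10$, $\alpha n$ is an integer, and $\ell\ge\log(md\kappa R/\alpha)$ is a size parameter. The letters $C,c$ denote absolute constants.

### 3.1 Contrasts

To evaluate a candidate $W$, we compare each observed label with a synthetic label drawn from the candidate.**Definition 1 (Contrast).** A *$\gamma$-contrast* is an efficiently computable randomized map $(W,x,y)\mapsto t\in\mathbb R^m$ with $\|t\|\le e^\ell$ whenever $\|W\|_F\le3R$ and $\|x\|^2\le4\kappa d$. For a clean example, put
$$b=t^\top(W^*-W)x,\qquad\operatorname{dist}(W)=\mathbb E\min(1,|b|).$$
We require:

- **(C1)** $\mathbb E[\,t\mid x,\{t,-t\}\,]=\rho t$, where $|\rho|\le1$ and $\rho b\ge\frac13\min(b^2,|b|)$.
- **(C2)** $\operatorname{err}(W)\le\gamma(\operatorname{dist}(W)+\alpha)$.

For canonical models we take $t=y-y'$ with $y'\sim P_{Wx}$. Then $tx^\top$ is a stochastic gradient of the log-likelihood.

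### 3.2 Balancing Weights

> **Algorithm 1: Balance**$(p_1,\dots,p_N;\Lambda,r,K)$, where $\Lambda\succ0$
> 1. Set $\pi_i=1$ for all $i$.
> 2. Form $M(\pi)=\Lambda+\frac1N\sum_i\pi_ip_ip_i^\top$. Let $B$ have rows $\lambda_j^{-1/2}e_j^\top$, where $(\lambda_j,e_j)$ are the $r$ smallest eigenpairs of $M(\pi)$.
> 3. Set $\pi_i'=K/(K+\|Bp_i\|^2)$. If $\pi_i/\pi_i'\in[\frac12,2]$ for all $i$, return $B$. Otherwise set $\pi\leftarrow\pi'$ and go to step 2.

The output defines a weight for every vector $p$. Let $\omega_B(p)$ be the largest $\omega\in\{1,\frac12,\frac14,\dots\}$ with $\omega^2\|Bp\|^2\le K$.

**Pruning.** We first find $v\in[0,1]^n$ that vanishes wherever $\|x_i\|^2>4\kappa d$ and satisfies
$$\sum_iv_i\ge(1-3\alpha)n,\qquad\frac1n\sum_iv_ix_ix_i^\top\preceq\Sigma+\alpha I.\tag{2}$$
We keep $S_1=\{i:v_i\ge\frac12\}$. If only labels are corrupted, we simply take $v_i=\mathbf 1\{\|x_i\|^2\le4\kappa d\}$, and $\Sigma$ need not be known.

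**The Algorithm.** We identify $\mathbb R^{m\times d}$ with $\mathbb R^{md}$ and set
$$r=\min\{md,\lceil2^{16}m^2\kappa\rceil\},\qquad\sigma^2=2^{37}m^3\kappa,\qquad\lambda=(\alpha/R)^2.$$
Each index $i$ receives an independent random seed, which is used for its contrast at every $W$.

> **Algorithm 2: The direction $g(W)$**
> 1. Compute the contrast $t_i$ at $W$ for each $i\in S_1$.
> 2. For $j=1,2,\dots$, while $|S_j|\ge216\sigma^2\alpha n$:
>    - $A\leftarrow\text{Balance}((t_i)_{i\in S_j};\ \lambda I,\ m,\ 64m)$. Write $\hat t=\omega_A(t)At$.
>    - $B\leftarrow\text{Balance}((\hat t_ix_i^\top)_{i\in S_j};\ V\mapsto\lambda AA^\top V,\ r,\ 2^{15}mr)$.
>    - Put $\omega_j(t,x)=\omega_A(t)\,\omega_B(\hat tx^\top)$ and $\theta_j=18\sigma\alpha n/|S_j|$.
>    - Put $S_{j+1}=\{i\in S_j:\omega_j(t_i,x_i)<1\}$.
> 3. Return $g(W)=\frac1n\sum_j\theta_j^{-1}\sum_{i\in S_j}\omega_j(t_i,x_i)\,t_ix_i^\top$.

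Let $G=e^\ell\sqrt{\kappa d}/\alpha$ and $\delta=\alpha/(2G)$. Let $\mathcal G$ be the grid of spacing $\delta/\sqrt{md}$ in the ball of radius $3R$, so that $\log|\mathcal G|=O(md\ell)$.

> **Algorithm 3: BCG**
> 1. Run $T=Cm^2d^2\ell$ steps of the ellipsoid method, starting from the ball of radius $2R$. If the center $Z$ is outside that ball, separate it from the ball. Otherwise round $Z$ to $W_k\in\mathcal G$ and keep $\{W:\langle g(W_k),W-Z\rangle\ge0\}$. Stop early if $g(W_k)=0$.
> 2. Find a probability vector $\xi$ minimizing $R\,\|\sum_k\xi_kg(W_k)\|_F-\sum_k\xi_k\langle g(W_k),W_k\rangle$.
> 3. Return $\hat W=W_k$ with probability $\xi_k$.

Convergence rests on one deterministic property.

**Definition 2 (Alignment).** The map $g$ is *$\varepsilon$-aligned* if every $W\in\mathcal G$ satisfies
$$\|g(W)\|_F\le G\qquad\text{and}\qquad\langle g(W),W^*-W\rangle\ge\operatorname{dist}(W)-\varepsilon.$$

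**Theorem 1 (BCG convergence).** If $g$ is $\varepsilon$-aligned, then $\mathbb E\operatorname{dist}(\hat W)\le\varepsilon+\alpha$, where the expectation is over step 3.

## 4 Robust GLM Applications with BCG

**Theorem 2 (Fully Adaptive Adversary).** Suppose the model has a $\gamma$-contrast, the covariates are $\kappa$-concentrated, and $n\ge Cm^3\kappa d\ell^2/\alpha^2$. If covariates can be corrupted, suppose also that $\Sigma$ is known. Then BCG runs in time $\operatorname{poly}(n)$ and, with probability at least $0.9$,
$$\operatorname{dist}(\hat W)\le\varepsilon:=C\alpha\Big(m^3\kappa+\sqrt{m^3\kappa}\,\log\tfrac1\alpha\Big),\qquad\operatorname{err}(\hat W)\le2\gamma\varepsilon.$$

**Theorem 3 (Contrasts).** Each of the following models has a $\gamma$-contrast.

- (a) Every canonical model whose labels have norm at most $e^\ell/2$, with $\gamma=1$.
- (b) Poisson regression, if the true mean exceeds $\alpha e^\ell$ with probability at most $\alpha$, with $\gamma=5$.
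- (c) Binary regression $\mathbb P(y=1\mid x)=F(W^*x)$, where $F$ has a positive log-concave density, with $\gamma=e^2$. We require $(\operatorname{logit}F)'\le e^\ell$ on $[-6R\sqrt{\kappa d},6R\sqrt{\kappa d}]$. For probit regression, $\ell=O(\log(d\kappa R/\alpha))$ suffices.
- (d) Least squares with Gaussian noise of standard deviation $s\ge e^{-\ell}$, with $\gamma=1$.
- (e) Gamma regression with shape $a>1$ and rate proportional to $e^{W^*x}$, with $\gamma=\sqrt a$.

**Covariates.** The following centered isotropic distributions satisfy (1). Appending an intercept changes $\kappa$ by at most a constant factor.

| Covariates | $\kappa$ | Error for fixed $m,\gamma$ |
|---|---|---|
| Independent sub-Gaussian coordinates, or convex concentration | $O(\log\frac1\alpha)$ | $O(\alpha\log^{3/2}\frac1\alpha)$ |
| Bounded Poincaré constant | $O(\log^2\frac1\alpha)$ | $O(\alpha\log^2\frac1\alpha)$ |

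Both rows use $p=\log\frac1\alpha$. The first is the Hanson–Wright inequality [20, 21]. The second follows by applying $\|f-\mathbb Ef\|_{L_p}\le Cp\|\nabla f\|_{L_p}$ to $x^\top Qx$ and then to $\|Qx\|$, for symmetric $Q$.

By the recent proof of the Kannan–Lovász–Simonovits conjecture [22], the second row contains all isotropic log-concave distributions. Letwin's bound $\operatorname{Var}(x^\top Qx)\le C\|Q\|_F^2$ [23] and the reverse Hölder inequality for polynomials already give them $\kappa=O(\log^4\frac1\alpha)$. Under label corruption, invertible linear images of these distributions are also covered, by whitening with part of the covariates.

**Model Recovery and Breakdown Point.** In both rows, for fixed $m$ and $\gamma$, the error is a small constant at a corruption rate independent of $d$ and $R$. In cases (d) and (e), $\operatorname{dist}(W)=\mathbb E\min(1,|(W^*-W)x|/s)$, with $s=1$ for (e). The Paley–Zygmund inequality then gives $\|\hat W-W^*\|=O(s\varepsilon)$ once $\varepsilon$ is small.

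**Misspecified Models.** A sample from any distribution within total variation $\alpha/2$ of the model is, by coupling, an $\alpha$-corrupted sample with high probability. Halfspaces on the hypercube arise in this way from logistic models with $\log R=O(d\log d+\log\frac1\alpha)$. The bounds of [9] thus correspond, up to logarithms, to the deterministic end of Theorem 2.

## 5 A Lower Bound

An SQ algorithm asks for expectations of functions with values in $[-1,1]$, and receives them up to an additive tolerance.

**Theorem 4.** For every $k$ there is $c_k>0$ such that the following holds for $\alpha<c_k$ and $d>1/c_k$. Consider logistic regression with $x\sim\mathcal N(0,I_d)$ and $\|W^*\|\le1$, where labels are flipped with total probability at most $\alpha$. An SQ algorithm with tolerance $d^{-k}$ that attains error $c_k\alpha\sqrt{\log(1/\alpha)}$ with probability $2/3$ must make $e^{c\sqrt d}$ queries.

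For Gaussian logistic regression, Theorems 2 and 4 differ by one factor of $\log\frac1\alpha$. We do not close this gap.

## A Summary of Assumptions

BCG knows the label family and valid values of $\alpha,\kappa,R,\ell$. It uses $\Sigma$ only when covariates can be corrupted. Labels outside the label set are replaced by arbitrary valid ones.

Running time counts real arithmetic operations, calls to the label sampler, eigendecompositions, and two convex programs: (2) and step 2 of Algorithm 3. We have not optimized the constants or the power of $m$, and we report no experiments.

## B Proof of Theorem 1

We claim that for every $W$ with $\|W\|_F\le R$, some $k$ satisfies $\langle g(W_k),W-W_k\rangle\le\alpha$. This is clear if the algorithm stops early.

Otherwise, suppose the claim fails at $W$, and let $\|W'-W\|_F\le\delta$. Each $W_k$ is within $\delta$ of its center $Z$, so
$$\langle g(W_k),W'-Z\rangle>\alpha-2\delta G=0.$$
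Also $\|W'\|_F\le2R$. Hence a ball of radius $\delta$ survives every cut. This is impossible, since each step multiplies the volume by at most $e^{-1/(2md+2)}$ and $\log(2R/\delta)=O(\ell)$.

The objective in step 2 equals $\max_{\|W\|_F\le R}\sum_k\xi_k\langle g(W_k),W-W_k\rangle$. By the claim and the minimax theorem, its minimum is at most $\alpha$. Taking $W=W^*$ and using alignment gives $\sum_k\xi_k\operatorname{dist}(W_k)\le\varepsilon+\alpha$. ∎

## C Some Helpful Results

We use the Hoeffding, matrix Bernstein and VC inequalities. We also use Warren's theorem: $s$ polynomials of degree at most 4 in $v\le s$ real variables have at most $(Cs/v)^v$ sign patterns. In particular, a class of sets defined by one such polynomial inequality in $v$ parameters has VC dimension $O(v)$.

Eigenvalues are listed in increasing order. A superscript $\circ$ refers to the sample before corruption.

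**Lemma 5 (Balancing).** Algorithm 1 stops after $O\big(1+\frac{Nr}K\log\frac{\lambda_{\max}(M(\mathbf 1))}{\lambda_{\min}(\Lambda)}\big)$ iterations. Put $M=\Lambda+\frac1N\sum_i\omega_B(p_i)^2p_ip_i^\top$. Then:

- (a) $\frac18I\preceq BMB^\top\preceq4I$.
- (b) At most a $16r/K$ fraction of the points have $\omega_B(p_i)<1$.
- (c) Every $u$ can be written as $B^\top f+u'$ with $\|f\|^2+\frac14\lambda_{r+1}(M)\|u'\|^2\le8\,u^\top Mu$. If $r$ is the full dimension, then $u'=0$.

*Proof.* Consider
$$\Phi(\pi,B)=\operatorname{tr}(BM(\pi)B^\top)-\log\det(BB^\top)+\frac KN\sum_i(\pi_i-\log\pi_i).$$
Fix $\pi$, and let the rows of $E$ be an orthonormal basis of the row space of $B$. Among matrices with this row space, the first two terms have minimum $r+\log\det(EM(\pi)E^\top)$. By eigenvalue interlacing, step 2 therefore minimizes $\Phi$ over $B$.

Step 3 minimizes $\Phi$ over $\pi$. It lowers $\Phi$ by
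$$\frac KN\sum_i\Big(\frac{\pi_i}{\pi_i'}-1-\log\frac{\pi_i}{\pi_i'}\Big),$$
which is at least $K/(6N)$ unless the algorithm stops. The value of $\Phi$ starts at no more than $r+K+r\log\lambda_{\max}(M(\mathbf 1))$ and is always at least $r+K+r\log\lambda_{\min}(\Lambda)$. This bounds the number of iterations.

By definition, $\pi_i'/4\le\omega_B(p_i)^2\le2\pi_i'$. At termination, therefore,
$$\tfrac18M(\pi)\preceq M\preceq4M(\pi).$$
Since $BM(\pi)B^\top=I$, part (a) follows.

By (a), the average of $\omega_B(p_i)^2\|Bp_i\|^2$ is at most $4r$. This quantity exceeds $K/4$ whenever $\omega_B(p_i)<1$, which gives (b).

For (c), let $u'$ be the component of $u$ orthogonal to the rows of $B$. Then
$$8\,u^\top Mu\ge u^\top M(\pi)u\ge\|f\|^2+\lambda_{r+1}(M(\pi))\|u'\|^2,$$
and $\lambda_{r+1}(M(\pi))\ge\frac14\lambda_{r+1}(M)$. ∎

Let $S_1^\circ=\{i:\|x_i^\circ\|^2\le4\kappa d\}$.

**Lemma 6 (Covariates).** With $n$ as in Theorem 2, the following hold with probability at least $0.99$, for every corruption.

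- (a) The pruning step finds a solution of (2), and $|S_1|\ge(1-6\alpha)n$.
- (b) For all $u$ and all $J\subseteq S_1$ with $|J|\le\alpha n$, we have $\sum_{i\in J}\langle u,x_i\rangle^2\le54\kappa\alpha n\|u\|^2$. The same holds for the points $x_i^\circ$ with $J\subseteq S_1^\circ$.
- (c) Suppose $r<md$. For orthonormal $V_1,\dots,V_r\in\mathbb R^{m\times d}$, put $Y(x)=\sum_kV_k(xx^\top-\Sigma)V_k^\top$. For every such family, at most $2\alpha n$ indices have $\|Y(x_i^\circ)\|_F>2\sqrt{\kappa r}$.

*Proof.* (a) Taking $Q=I$ in (1) and applying Markov's inequality gives $\mathbb P(\|x\|^2>4\kappa d)\le\alpha$. The Hoeffding and matrix Bernstein inequalities then give
$$|S_1^\circ|\ge(1-2\alpha)n,\qquad\frac1n\sum_{i\in S_1^\circ}x_i^\circ x_i^{\circ\top}\preceq\Sigma+\alpha I.$$
So the indicator of those indices in $S_1^\circ$ whose covariates are unchanged solves (2). Any solution has at most $6\alpha n$ entries below $\frac12$.

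(b) Let $\|u\|=1$ and $q=\langle u,x\rangle^2-u^\top\Sigma u$. By (1), $\|q\|_{L_p}\le2\kappa\alpha^{1/p}$. Hence
$$\mathbb E(\langle u,x\rangle^2-4\kappa)_+\le\mathbb E(q-2\kappa)_+\le2\kappa\alpha.$$
Apply the VC inequality, with accuracy $\alpha$, to the sets $\{\langle u,x\rangle^2>s\}$, and integrate over $s\in[0,4\kappa]$. Uniformly in $u$,
$$\frac1n\sum_i\min(\langle u,x_i^\circ\rangle^2,4\kappa)\ge u^\top\Sigma u-6\kappa\alpha.$$

Obtain $v'$ from $v$ by zeroing it on $J$ and on the corrupted indices. Then $\sum_i(1-v_i')\le5\alpha n$, so
$$\frac1n\sum_iv_i'\langle u,x_i\rangle^2\ge u^\top\Sigma u-26\kappa\alpha.$$
Subtracting this from (2) gives $\sum_{i\in J}v_i\langle u,x_i\rangle^2\le27\kappa\alpha n$, and $v_i\ge\frac12$ on $J$. For the clean sample, use $v=\mathbf 1_{S_1^\circ}$.

(c) Each entry $Y_{ab}$ is a centered quadratic form. Its matrix $Q_{ab}$ is the $(a,b)$ block of the orthogonal projection onto the span of the $V_k$. Thus $\|Q_{ab}\|_{\rm op}\le1$ and $\sum_{a,b}\|Q_{ab}\|_F^2=r$. By Minkowski's inequality and (1),
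$$\big\|\,\|Y\|_F\big\|_{L_p}\le\Big(\sum_{a,b}\|Y_{ab}\|_{L_p}^2\Big)^{1/2}\le\alpha^{1/p}(\sqrt{\kappa r}+\kappa m)\le2\alpha^{1/p}\sqrt{\kappa r}.$$
So the event $\|Y\|_F>2\sqrt{\kappa r}$ has probability at most $\alpha$. It is defined by one quartic inequality in $rmd$ parameters, and the VC inequality finishes the proof. ∎

## D Proof of Theorem 2

*Proof Outline.* We show that $g$ is aligned in three steps.

1. After balancing, no $\alpha n$ points dominate any direction (Lemma 7).
2. The clean contrasts concentrate uniformly over all weights that the algorithm could produce (Lemma 8).
3. Each round either points towards $W^*$, or points away from it by a small and known amount (Lemma 9).

We work on the event of Lemma 6. Fix $W\in\mathcal G$ and put $\Delta=W^*-W$. Let $t_i^\circ$ be the contrast of the $i$th clean example, computed with the $i$th seed. Write $b_i=t_i^\top\Delta x_i$ and $b_i^\circ=t_i^{\circ\top}\Delta x_i^\circ$. For a round $j$ of Algorithm 2, define
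$$N_j(U)^2=\lambda\|U\|_F^2+\frac1{|S_j|}\sum_{i\in S_j}\omega_j(t_i,x_i)^2\,(t_i^\top Ux_i)^2.$$

**Lemma 7 (No small set dominates).** In every round, $|S_{j+1}|\le|S_j|/2$. For all $U$ and all $J\subseteq S_1$ with $|J|\le\alpha n$,
$$\sum_{i\in J}\omega_j(t_i,x_i)^2(t_i^\top Ux_i)^2\le\sigma^2\alpha n\,N_j(U)^2.$$
The same bound holds for the points $(t_i^\circ,x_i^\circ)$ with $J\subseteq S_1^\circ$.

*Proof.* By Lemma 5(b), $\omega_A<1$ on at most a quarter of $S_j$, and $\omega_B<1$ on at most a $1/(2048m)$ fraction. This proves the first claim.

By Lemma 5(a) and the definition of $\omega_A$,
$$\tfrac18I\preceq\lambda AA^\top+\frac1{|S_j|}\sum_{i\in S_j}\hat t_i\hat t_i^\top\preceq4I,\qquad\|\hat t\|^2\le64m\ \text{ for every }t.\tag{3}$$
Let $M$ be the matrix of Lemma 5 for the second call to Balance. Writing $U=A^\top V$, we have $\langle V,MV\rangle=N_j(U)^2$.

We first show that $\lambda_{r+1}(M)\ge\frac1{32}$ if $r<md$. Let $V_1,\dots,V_r$ be the bottom eigenvectors of $M$. Put $\Gamma=\sum_kV_kV_k^\top$, so that $\operatorname{tr}\Gamma=r$.

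Let $H\subseteq S_j$ consist of the uncorrupted indices with $\omega_B=1$ and $\|Y(x_i)\|_F\le2\sqrt{\kappa r}$. By Lemma 6(c),
$$|S_j\setminus H|\le\frac{|S_j|}{2048m}+3\alpha n\le\frac{|S_j|}{1024m}.$$
Hence (3) gives $\lambda AA^\top+|S_j|^{-1}\sum_{i\in H}\hat t_i\hat t_i^\top\succeq\frac1{16}I$. For $i\in H$, since $\Sigma\succeq I$,
$$\sum_k(\hat t_i^\top V_kx_i)^2\ge\hat t_i^\top\Gamma\hat t_i-2\sqrt{\kappa r}\,\|\hat t_i\|^2.$$
By (3), the average of $\|\hat t_i\|^2$ over $S_j$ is at most $4m$. The ridge contributes $\lambda\operatorname{tr}(AA^\top\Gamma)$ to the sum below, so
$$\sum_k\langle V_k,MV_k\rangle\ge\frac r{16}-8m\sqrt{\kappa r}\ge\frac r{32}.$$
This proves the eigenvalue bound.

Lemma 5(c) now gives $V=B^\top f+V'$ with $\|f\|^2\le8N_j(U)^2$ and $\|V'\|_F^2\le1024N_j(U)^2$. For every pair $(t,x)$,
$$\omega_j(t,x)\,t^\top Ux=\omega_B(\hat tx^\top)\big(\langle f,B(\hat tx^\top)\rangle+\hat t^\top V'x\big).$$
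The square of this expression is at most $2^{16}mr\|f\|^2+128m\|V'x\|^2$. Sum over $J$, and apply Lemma 6(b) to each row of $V'$. The total is at most
$$(2^{19}mr+2^{23}m\kappa)\,\alpha nN_j(U)^2\le\sigma^2\alpha nN_j(U)^2.\qquad∎$$

In particular, there are $L\le\log_2(1/\alpha)$ rounds. Every call to Balance has $\lambda_{\min}(\Lambda)\ge e^{-O(\ell)}$ and inputs of norm $e^{O(\ell)}$, because $(\lambda+e^{2\ell})^{-1}I\preceq AA^\top\preceq\lambda^{-1}I$. So the running time is polynomial. For the same reason, $\omega_A$ and $\omega_B$ are at least $e^{-O(\ell)}$ on the clean points of $S_1^\circ$.

Apply the algorithm's weight functions to the clean sample, and set
$$S_{j+1}^\circ=\{i\in S_j^\circ:\omega_j(t_i^\circ,x_i^\circ)<1\},\qquad a_{ji}^\circ=\omega_j(t_i^\circ,x_i^\circ)\,b_i^\circ.$$
Let $\rho_i^\circ$ be the coefficient in (C1) for the $i$th clean example.

**Lemma 8 (Uniform concentration).** With probability at least $0.99$, for every $W\in\mathcal G$, every corruption and every round $j$,
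$$\Big|\sum_{i\in S_j^\circ}(1-\rho_i^\circ)a_{ji}^\circ\Big|\le\alpha\sqrt n\,\Big(\sum_{i\in S_j^\circ}(a_{ji}^\circ)^2\Big)^{1/2}$$
and
$$\frac1n\sum_{i=1}^n\min(1,|b_i^\circ|)\ge\operatorname{dist}(W)-\alpha.$$

*Proof.* The second bound follows from Hoeffding's inequality and a union bound over $\mathcal G$.

For the first, fix $W$, and condition on all $x_i^\circ$ and all pairs $\{t_i^\circ,-t_i^\circ\}$. Weight functions are even in $t$, so their values do not depend on the remaining random signs.

We count the possible values. Those of $\omega_A$ on $S_1^\circ$ are determined by the signs of $O(n\ell)$ quadratics in the $m^2$ entries of $A$. Given these, the values of $\omega_B$ are determined by the signs of $O(n\ell)$ quadratics in the $rmd$ entries of the map $z\mapsto B(Az)$. By Warren's theorem, the vector
$$\big(\mathbf 1\{i\in S_j^\circ\}\,\omega_j(t_i^\circ,x_i^\circ)\big)_i$$
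therefore lies in a fixed set of size $\exp(O(Lrmd\log(n\ell)))$.

Fix one vector in this set. By (C1), the summands $(1-\rho_i^\circ)a_{ji}^\circ$ are independent and centered, with ranges of length $2|a_{ji}^\circ|$. So the bound fails with probability at most $2e^{-\alpha^2n/2}$. Our choice of $n$ permits a union bound over these vectors and over $\mathcal G$. ∎

**Lemma 9 (One round).** Put $a_i=\omega_j(t_i,x_i)b_i$, $N=N_j(\Delta)$ and $\theta=\theta_j$. On the events of Lemmas 6 and 8,
$$\frac1{|S_j|}\sum_{i\in S_j}a_i\ge\theta(N-24\theta).$$

*Proof.* Set $\rho_i=\rho_i^\circ$ for uncorrupted $i$, and $\rho_i=\tanh(b_i/2)$ otherwise. In both cases $|\rho_i|\le1$. Since weights are at most 1, we also have
$$\rho_ia_i\ge\tfrac13\min(a_i^2,|a_i|).\tag{4}$$

*Noise.* The sums $\sum_{S_j}(1-\rho_i)a_i$ and $\sum_{S_j^\circ}(1-\rho_i^\circ)a_{ji}^\circ$ have the same terms at uncorrupted indices of $S_1$. The first has at most $\alpha n$ further terms, and the second at most $7\alpha n$.

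By Lemma 7 and the Cauchy–Schwarz inequality, any $\alpha n$ of these further terms contribute at most $2\sigma\alpha nN$. By Lemmas 7 and 8, the second sum has absolute value at most
$$\alpha\sqrt n\,(|S_j|+7\sigma^2\alpha n)^{1/2}N\le2\alpha nN.$$
Therefore
$$\Big|\frac1{|S_j|}\sum_{i\in S_j}(1-\rho_i)a_i\Big|\le\frac{18\sigma\alpha n}{|S_j|}N=\theta N.\tag{5}$$
If $N<12\theta$, then (4) and (5) show that the average of the $a_i$ is at least $-\theta N\ge\theta(N-24\theta)$.

*Signal.* Suppose now that $N\ge12\theta$. The ridge term satisfies $\lambda\|\Delta\|_F^2\le16\alpha^2\le N^2/4$. By Lemma 7, the $\alpha n$ largest values of $a_i^2$ sum to at most $\sigma^2\alpha nN^2\le|S_j|N^2/4$.

Hence the remaining indices have $|a_i|\le\sigma N$, and their squares sum to at least $|S_j|N^2/2$. The loop condition gives $\sigma\theta\le\frac1{12}$. So (4) yields
$$\frac1{|S_j|}\sum_{i\in S_j}\rho_ia_i\ge\frac16\min\Big(N^2,\frac N\sigma\Big)\ge2\theta N.$$
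Together with (5), this shows that the average of the $a_i$ is at least $\theta N$. ∎

*Proof of Theorem 2.* Put $\nu_j=|S_j|/n$, so that $\nu_j\theta_j=18\sigma\alpha$. Multiply Lemma 9 by $\nu_j/\theta_j$ and sum over the rounds:
$$\langle g(W),\Delta\rangle\ge\sum_j\nu_jN_j(\Delta)-432\,\sigma\alpha L.$$
The weight $\omega_j$ equals 1 on $S_j\setminus S_{j+1}$. By the Cauchy–Schwarz inequality,
$$\nu_jN_j(\Delta)\ge\frac1n\sum_{i\in S_j\setminus S_{j+1}}|b_i|.$$
All but $(7+216\sigma^2)\alpha n$ indices are uncorrupted and lie in one of the sets $S_j\setminus S_{j+1}$. The second bound of Lemma 8 then gives
$$\langle g(W),W^*-W\rangle\ge\operatorname{dist}(W)-\varepsilon_0,\qquad\varepsilon_0=\alpha\big(8+216\sigma^2+432\sigma\log_2\tfrac1\alpha\big).$$
Moreover,
$$\|g(W)\|_F\le\frac{2e^\ell\sqrt{\kappa d}}{18\sigma\alpha}\sum_j\nu_j^2\le G.$$

Thus $g$ is $\varepsilon_0$-aligned with probability at least $0.98$. By Theorem 1 and Markov's inequality, $\operatorname{dist}(\hat W)\le20(\varepsilon_0+\alpha)$ with overall probability at least $0.9$. Property (C2) gives the bound on $\operatorname{err}(\hat W)$. ∎

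## E Proof of Theorem 3

Fix $x$, put $\eta=Wx$ and $\eta^*=W^*x$, and draw $y'\sim P_\eta$. We use the inequality $\tanh(b/2)\ge\frac13\min(1,b)$ for $b\ge0$.

**(a) Canonical models.** Take $t=y-y'$. The pair $(y,y')$ has density proportional to $\exp(\langle\eta^*,y\rangle+\langle\eta,y'\rangle)$ with respect to $\mu\otimes\mu$. Swapping the two labels multiplies this density by $e^{-b}$. So (C1) holds with $\rho=\tanh(b/2)$. Moreover,
$$\mathrm{TV}(P_{\eta^*},P_\eta)\le\mathrm{TV}(P_{\eta^*}\otimes P_\eta,\,P_\eta\otimes P_{\eta^*})=\mathbb E(1-e^{-b})_+\le\mathbb E\min(1,|b|).$$
Averaging over $x$ gives (C2).

**(b) Poisson regression.** Clip $y-y'$ to $[-e^\ell,e^\ell]$. This keeps the sign of $b$ and can only decrease $|b|$, so (C1) persists.

Clipping changes $\min(1,|b|)$ only if $|\eta^*-\eta|<1$ and $|y-y'|>e^\ell$. When the true mean is at most $\alpha e^\ell$, Markov's inequality bounds the probability of this event by $(1+e)\alpha$. Hence $\operatorname{err}(W)\le\operatorname{dist}(W)+5\alpha$.

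**(c) Binary regression.** Let $y\in\{0,1\}$ and $h=\operatorname{logit}F$. Take $t=(y-y')h'(\eta)/e$. The argument of (a) applies with $\tilde b=(y-y')(h(\eta^*)-h(\eta))$ in place of $b$, and $\tilde b$ has the sign of $b$.

By log-concavity, $\mathcal I(s)=F'(F^{-1}(s))$ is concave. Thus $\mathcal I(s)/s$ is nonincreasing and $\mathcal I(s)/(1-s)$ is nondecreasing. Since $h'=\mathcal I(F)/(F(1-F))$, it follows that $h'$ changes by a factor of at most $e$ on any interval where $h$ changes by at most 1. Therefore
$$\min(1,|b|)\le\min(1,|\tilde b|)\le e^2\min(1,|b|),$$
which gives (C1) and (C2).

**(d) Least squares.** Take $t=\operatorname{sign}(y-y')/s$. Then $\rho=\operatorname{erf}(b/2)$, which satisfies (C1). The total variation distance is at most $\min(1,|\eta^*-\eta|/s)=\min(1,|b|)$.

**(e) Gamma regression.** Multiply $y$ and $y'$ by independent $\mathrm{Beta}(1,a-1)$ variables. This gives exponential variables $E,E'$ with the original rates. For $t=\operatorname{sign}(E'-E)$ we get $\rho=\tanh(b/2)$. When $|b|\le1$, the Kullback–Leibler divergence between the two gamma laws is at most $ab^2$. Pinsker's inequality gives (C2). ∎

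## F Proof of Theorem 4

Use labels $\pm1$. Let $Z\sim\mathcal N(0,1)$ have density $\varphi$. For small $\beta>0$, put $f_0(z)=\tanh(\beta z/2)$ and $T=\sqrt{\log(1/\beta)}$. For a unit vector $u$, the logistic model with parameter $\beta u$ has conditional mean $f_0(\langle u,x\rangle)$.

**Matching moments.** Let $L_j$ be the Legendre polynomials, and put $s_j=\mathbb E f_0(Z)L_j(Z/T)$ for $0\le j\le8k$. For even $j$ we have $s_j=0$. For odd $j$, the bounds $|f_0(z)|\le\beta|z|$ and $|L_j(z)|\le C_k(|z|+|z|^{8k})$ give $|s_j|\le C_k\beta/T$. Define
$$f(z)=f_0(z)-\frac{\mathbf 1\{|z|\le T\}}{\varphi(z)}\sum_{j\le8k}\frac{2j+1}{2T}\,s_jL_j(z/T).$$
By orthogonality of the $L_j$, the variable $f(Z)$ is orthogonal to all polynomials in $Z$ of degree at most $8k$.

Since $\varphi(T)=\sqrt{\beta/(2\pi)}$, we have $|f|\le1$ for small $\beta$. Also $\mathbb E|f(Z)-f_0(Z)|\le C_k'\beta/T$. Choose $\beta=c_k'\alpha\sqrt{\log(1/\alpha)}$ so that this is at most $\alpha$. The adversary can then change the conditional mean to $f_u(x)=f(\langle u,x\rangle)$.

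**Counting queries.** Take $e^{c'\sqrt d}$ unit vectors whose pairwise inner products have absolute value at most $d^{-1/4}$. The Hermite expansion of $f$ gives
$$|\mathbb Ef_uf_{u'}|\le d^{-2k-1/4}\le\tfrac12d^{-2k}\qquad(u\ne u').$$

Write a query as $\phi_0(x)+y\phi_1(x)$ with $|\phi_1|\le1$, and answer it by $\mathbb E\phi_0$. Suppose $s$ of the vectors have $\mathbb E\phi_1f_u>d^{-k}$. Summing over them,
$$s^2d^{-2k}\le\mathbb E\Big(\sum_uf_u\Big)^2\le s+\tfrac12s^2d^{-2k}.$$
So $s\le2d^{2k}$, and the same holds for the opposite sign. Each answer is therefore valid for all but $4d^{2k}$ vectors. After $e^{c\sqrt d}$ queries, with $c<c'$ and $d$ large, all the answers are still valid for at least half of the vectors.

The uncorrupted models are at pairwise distance $\Omega(\beta)$ in expected total variation. If $c_k$ is small enough, any output is thus within $c_k\alpha\sqrt{\log(1/\alpha)}$ of at most one of them. For a uniformly random $u$, the algorithm succeeds with probability less than $2/3$. ∎
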